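# A quadratic growth gap for the differentiated exponential retraction on Riemannian tori

Claude

*Autonomous unpublished manuscript*

**Abstract:** A recent analysis of a subspace minimization Riemannian conjugate gradient (CG) method takes the differentiated retraction as the vector transport and assumes that it is isometric. This is possible only on flat manifolds. This paper asks how close the transport can stay to an isometry, for long steps, when the manifold is curved and the retraction is the exponential map. First, an averaged Brunn–Minkowski inequality is derived without curvature assumptions. Second, it is combined with a transport problem in space-time to show that, on every nonflat torus of any dimension, the largest Jacobian of the transport over steps of length at most $r$ is at least a constant times $r^2$. Real-analytic examples show that the exponent 2 is optimal in every dimension. In addition, a linear lower bound is obtained on every nonflat closed aspherical manifold. Finally, on a closed surface other than the sphere and the projective plane, the Lipschitz-type assumption used for global convergence holds with this transport for all smooth objective functions if and only if the surface is flat.

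**Keywords:** Riemannian optimization; vector transport; differentiated retraction; flat torus; optimal transport; weak KAM theory

**Mathematics Subject Classification:** 53C24, 37J51, 49Q22, 65K05

## 1. Introduction

Consider the problem

$$\min f(x),\quad \text{s.t. } x\in\mathcal M, \tag{1.1}$$

where $f$ is a smooth function on a $d$-dimensional Riemannian manifold $\mathcal M$. CG methods for (1.1) move along a retraction $R$ and compare tangent vectors by a vector transport $\mathcal T$. Xing, Chen and Tang [1] analyze a subspace minimization CG method with the differentiated retraction $\mathcal T_\eta=\mathrm DR_x(\eta)$. Their global convergence theorem assumes, following [2], that

$$\|\operatorname{grad}f(R_x(\eta))-\mathcal T_\eta(\operatorname{grad}f(x))\|\le L\|\mathcal T_\eta(\eta)\| \tag{1.2}$$

for all $x\in\mathcal M$ and $\eta\in T_x\mathcal M$ [1, Assumption 2]. Their R-linear rate also assumes [1, Assumption 5] that

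$$\langle\mathcal T_\eta(\xi),\mathcal T_\eta(\zeta)\rangle=\langle\xi,\zeta\rangle\quad\text{for all }\eta,\xi,\zeta\in T_x\mathcal M. \tag{1.3}$$

For a differentiated retraction, (1.3) says that each $R_x$ is a local isometry, so $\mathcal M$ is flat. One may hope that a slightly curved manifold still satisfies (1.2), and satisfies (1.3) up to a bounded or slowly growing factor. This suggests a question for the canonical retraction $R=\operatorname{Exp}$: *if the transport is not isometric, how slowly can its distortion grow with the step length?*

In optimization, Ring and Wirth [3] imposed a non-expansive condition on the differentiated retraction, and Sato and Iwai [4] removed it by scaling. Huang et al. [5] used isometric transports that agree with the differentiated retraction only along the step. Criscitiello and Boumal [6] and Lezcano-Casado [7] bounded $\mathrm D\operatorname{Exp}$ in terms of curvature bounds. Such estimates do not say how much growth is unavoidable when the curvature changes sign. On compact symmetric spaces, such as spheres and Grassmann manifolds, $\|\mathrm D\operatorname{Exp}\|\le1$, so the answer must involve topology.

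In geometry, nonnegative Ricci curvature bounds the Jacobian of $\operatorname{Exp}$ by 1 along minimizing geodesics, and by Bochner's theorem it forces a torus to be flat. Burago and Ivanov proved that tori without conjugate points are flat [8]. They also proved that the universal cover of a nonflat torus has larger asymptotic volume than Euclidean space [9], so the Jacobian exceeds 1 along some minimizing geodesic. Bernard and Labrousse [10] showed that the polynomial entropy of the geodesic flow on a two-torus is 1 for flat metrics and at least 2 otherwise. Polterovich and Sodin [11] found a growth gap for derivatives of iterated interval diffeomorphisms. To our knowledge, no growth rate for the Jacobian of $\operatorname{Exp}$ on general nonflat tori has been established.

### 1.1. Contributions

From now on, $\mathcal M$ is smooth, closed and connected, $d\ge2$, and $\mathcal T_\eta=\mathrm D\operatorname{Exp}_x(\eta)$. Call $\eta\in T_x\mathcal M$ *minimal* if the geodesic $\operatorname{Exp}_x(t\eta)$, $0\le t\le1$, is shortest in its homotopy class with fixed endpoints. Define

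$$\omega(r)=\max\{|\det\mathcal T_\eta|:\ \eta\text{ is minimal and }\|\eta\|\le r\},$$

where determinants are taken in orthonormal bases. Under (1.3), $\omega\equiv1$. The main results are as follows.

(i) If $\liminf_{r\to\infty}\omega(r)/r^2=0$, then every class in $H^1(\mathcal M;\mathbb R)$ contains a continuous closed form of constant length, and the first Betti number satisfies $b_1\le d$ (Theorem 1). No curvature assumption is made.

(ii) If $\mathcal M$ is a torus, or more generally has a finite cover with $b_1\ge d$, then either $\mathcal M$ is flat or $\omega(r)\ge\kappa r^2$ for some $\kappa>0$ and all $r\ge1$ (Theorem 2). The exponent 2 is optimal in every dimension (Theorem 3).

(iii) Every nonflat aspherical $\mathcal M$ satisfies $\omega(r)\ge\kappa r$ (Corollary 1). On a surface other than $S^2$ and $\mathbb RP^2$, condition (1.2) for all smooth $f$ is equivalent to the apparently much stronger condition (1.3) (Corollary 2).

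### 1.2. Organization and preliminaries

Section 2 proves the averaged Brunn–Minkowski inequality. Section 3 introduces the space-time transport problem and proves Theorem 1. Section 4 establishes the growth gap, Section 5 gives the examples, and Section 6 concludes.

Let $\pi:\widetilde{\mathcal M}\to\mathcal M$ be the universal cover. Minimal vectors are those whose geodesics lift to minimizing geodesics of $\widetilde{\mathcal M}$. Hence $\omega$ is unchanged by finite covers. It is nondecreasing and at least 1. The Gauss lemma gives

$$\|\mathcal T_\eta(\eta)\|=\|\eta\|,\qquad|\det\mathcal T_\eta|\le\|\mathcal T_\eta\|^{d-1}. \tag{1.4}$$

A *form in the class* $c\in H^1(\mathcal M;\mathbb R)$ means $\lambda=\theta+\mathrm du$, where $\theta$ is a smooth closed representative of $c$ and $u\in C^1(\mathcal M)$. The formula $\|c\|=\inf_\lambda\max_x\|\lambda_x\|$ defines a norm on $H^1(\mathcal M;\mathbb R)$. A form attaining the infimum is called *optimal*.

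A set $S$ of pairs is *cyclically monotone* for a cost $h$ if $\sum_ih(p_i,q_i)\le\sum_ih(p_i,q_{i+1})$ for every finite, cyclically indexed family $(p_i,q_i)\in S$. For a continuous cost on compact metric spaces, optimal transport plans exist, and a plan is optimal if and only if its support is cyclically monotone [12, Theorems 4.1 and 5.10].

## 2. An averaged Brunn–Minkowski inequality

This section shows that, if $\omega$ is small, an optimal transport cannot be strongly compressed for a long time. We use the following description of optimal transport, due to McCann and to Cordero-Erausquin, McCann and Schmuckenschläger; see [13, Sections 3–6] and [12, Chapters 10, 11 and 14].

**Proposition 1.** *Let $\Pi$ be a nonzero finite measure on $\widetilde{\mathcal M}\times\widetilde{\mathcal M}$ whose support is compact and cyclically monotone for $\operatorname{dist}^2$. Suppose that its marginals $\mu_0,\mu_1$ are absolutely continuous. Then there is a measurable vector field $\eta$ such that the maps $F_t(p)=\operatorname{Exp}_p(t\eta(p))$, $0\le t\le1$, have the following properties.*

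*(i) $\Pi=(\mathrm{id},F_1)_\#\mu_0$, and each $\mu_t=(F_t)_\#\mu_0$ has a density $\rho_t$.*

*(ii) For $\mu_0$-almost every $p$, the geodesic $t\mapsto F_t(p)$ is minimizing. In a parallel orthonormal frame, it carries a matrix Jacobi field $Y_p$, measurable in $p$, with $Y_p(0)=\mathrm{Id}$, $\dot Y_p(0)$ symmetric and $\det Y_p>0$ on $[0,1]$.*

*(iii) For each $t$, $\rho_0(p)=\rho_t(F_t(p))\det Y_p(t)$ for $\mu_0$-almost every $p$.*

**Lemma 1.** *Let $S\subset\widetilde{\mathcal M}\times\widetilde{\mathcal M}$ be compact and cyclically monotone for $\operatorname{dist}^2$, with $\operatorname{dist}\le r$ on $S$. Let $\Pi$ be a measure on $S$ whose two marginals are at most $\operatorname{vol}$. Let $Z_t$ be the set of points $\gamma(t)$, where $\gamma:[0,1]\to\widetilde{\mathcal M}$ is a minimizing geodesic with $(\gamma(0),\gamma(1))\in S$. Then, for every interval $I\subset[0,1]$ of length $|I|>0$,*

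$$\frac1{|I|}\int_I\operatorname{vol}(Z_t)\,dt\ \ge\ \frac{|I|^{d/2}}{\sqrt{\omega(r)}}\,\Pi(S). \tag{2.1}$$

*Proof.* We may assume $\Pi\ne0$. Fix a point $p$ as in Proposition 1(ii), write $Y=Y_p$, and put

$$A(t)=Y(t)\int_0^t(Y^TY)^{-1}\,ds.$$

The Wronskian $Y^T\dot Y-\dot Y^TY$ is constant and vanishes at 0, so $\dot YY^{-1}$ is symmetric. Differentiating twice then shows that $A$ solves the Jacobi equation, with $A(0)=0$ and $\dot A(0)=\mathrm{Id}$. Thus $A(1)$ is the matrix of $\mathcal T_{\eta(p)}$. The determinant is monotone and log-concave on positive definite matrices. Two applications of Jensen's inequality therefore give

$$\begin{aligned}
\omega(r)&\ge\det Y(1)\,|I|^d\det\Big(\frac1{|I|}\int_I(Y^TY)^{-1}dt\Big)\\
&\ge\det Y(1)\,|I|^d\exp\Big(-\frac2{|I|}\int_I\log\det Y\,dt\Big)\\
&\ge\det Y(1)\,|I|^d\Big(\frac1{|I|}\int_I\det Y\,dt\Big)^{-2}.
\end{aligned}$$

Since $\rho_0,\rho_1\le1$, Proposition 1(iii) gives $\det Y(1)\ge\rho_0(p)\ge\rho_0(p)^2$. Hence, for $\mu_0$-almost every $p$,

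$$\frac1{|I|}\int_I\frac{\det Y_p(t)}{\rho_0(p)}\,dt\ge\frac{|I|^{d/2}}{\sqrt{\omega(r)}}. \tag{2.2}$$

The measure $\mu_t$ is concentrated on the compact set $Z_t$, so

$$\operatorname{vol}(Z_t)\ge\int\frac{d\mu_t}{\rho_t}=\int\frac{\det Y_p(t)}{\rho_0(p)}\,d\mu_0(p).$$

Averaging over $I$ and using (2.2) proves (2.1). □

## 3. Optimal forms under subquadratic growth

This section shows that an optimal form of nonconstant length forces quadratic growth of $\omega$. We send mass out of a ball at $N$ different times and collect it in the same ball at $N$ later times. The streams cannot cross, so a mass of order $N$ must fit into a bounded volume. Lemma 1 converts this compression into a Jacobian of order $N^2$.

The non-crossing argument goes back to Mather [14], and its connection with optimal transport is developed in [15]. The idea of counting passages through a gap at different times has precedents in [10] and in the wandering intervals of [11].

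### 3.1. The action of an optimal form

Let $\|c\|=1$, and let $\lambda$ be a form in the class $c$. The action of a piecewise smooth curve is

$$\mathcal A(\gamma)=\int\Big(\tfrac12\|\dot\gamma\|^2+\tfrac12-\lambda(\dot\gamma)\Big)dt.$$

Let $h_T(x,y)$ be the least action of a curve from $x$ to $y$ of duration $T$. The integral of $\lambda$ is constant on each homotopy class and is bounded by a constant times the length. Consequently, minimizers exist, they are geodesics that are shortest in their homotopy classes, and $h_T$ is continuous.

**Proposition 2.** *Every class contains an optimal form. If $\|c\|=1$ and $\lambda$ is a form in $c$, then there is $C_0>0$ such that $h_T(x,y)\le C_0$ for all $x,y\in\mathcal M$ and $T\ge1$.*

These are standard results of weak KAM theory for the Hamiltonian $\frac12\|\theta_x+p\|^2$, whose critical value is $\frac12\|c\|^2$ by [16]. The first is the existence of a $C^1$ critical subsolution [17]. The second is the boundedness of the minimal action at the critical value [18, Section 5.3]. Replacing $\theta$ by $\theta+\mathrm du$ changes $h_T$ only by $u(x)-u(y)$.

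### 3.2. A transport problem in space-time

**Lemma 2.** *If some optimal form has nonconstant length, then $\liminf_{r\to\infty}\omega(r)/r^2>0$.*

*Proof.* Let $\lambda$ be such a form. Its class $c$ is nonzero, so we may assume $\|c\|=1$. Since $\|\lambda\|\le1$, the integrand of $\mathcal A$ satisfies

$$\tfrac12\|v\|^2+\tfrac12-\lambda_x(v)\ \ge\ \max\Big\{\tfrac12(\|v\|-1)^2,\ \tfrac12(1-\|\lambda_x\|^2)\Big\}. \tag{3.1}$$

Choose $\delta>0$ and a closed ball $B$ of radius $\varepsilon<1$, smaller than the injectivity radius, such that $\frac12(1-\|\lambda\|^2)\ge\delta$ on the concentric ball of radius $3\varepsilon$. Fix an integer $N\ge\max\{1,2C_0\}$.

**Step 1: A minimizer visits $B$ at boundedly many integer times.** Let $\gamma:[j,k]\to\mathcal M$ be a minimizer, where $j,k$ are integers and $k-j\ge N$. Its action is at most $C_0$, so (3.1) shows that its speed is at most 2. If $\gamma(i)\in B$ for an integer $i\in[j,k)$, then the interval $[i,i+\varepsilon]$ contributes at least $\delta\varepsilon$ to the action. Therefore $\gamma(i)\in B$ for at most

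$$n_0:=1+\frac{C_0}{\delta\varepsilon}$$

integers $i\in[j,k]$. This number does not depend on $N$.

**Step 2: The transport problem.** Equip

$$\{1,\dots,N\}\times B\quad\text{and}\quad\{2N,\dots,3N-1\}\times B$$

with the product of counting measure and volume. Take an optimal plan between these measures, where the cost of moving $(j,x)$ to $(k,y)$ is $h_{k-j}(x,y)$. Denote by $\Pi_{jk}$ the part of the plan with departure time $j$ and arrival time $k$, and by $\Sigma_{jk}\subset B\times B$ its support. Both marginals of $\Pi_{jk}$ are at most $\operatorname{vol}$, and

$$\sum_{j,k}\Pi_{jk}(B\times B)=N\operatorname{vol}(B),\qquad N\le k-j\le3N. \tag{3.2}$$

A *$(j,k)$-path* is a minimizer $\gamma:[j,k]\to\mathcal M$ with $(\gamma(j),\gamma(k))\in\Sigma_{jk}$. These paths form a compact family. For $N<t<2N$, let $W_{jk}(t)$ be the set of their positions at time $t$.

**Step 3: Bounded overlap.** Suppose that a $(j,k)$-path from $x$ to $y$ and a $(j',k')$-path from $x'$ to $y'$ meet at a time $t\in(N,2N)$. Exchange their parts after time $t$. By cyclical monotonicity, the two new curves have total action

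$$h_{k-j}(x,y)+h_{k'-j'}(x',y')\le h_{k'-j}(x,y')+h_{k-j'}(x',y).$$

Both new curves are therefore minimizers, and hence smooth. The original paths thus have the same velocity at time $t$.

It follows that all paths through a given point at time $t$ are restrictions of one geodesic $\gamma:\mathbb R\to\mathcal M$. Their departure times are integers at which $\gamma$ lies in $B$, and all belong to the domain of the path that departs first. By Step 1, there are at most $n_0$ of them. The same holds for the arrival times. Hence

$$\sum_{j,k}\operatorname{vol}(W_{jk}(t))\le n_0^2\operatorname{vol}(\mathcal M),\qquad N<t<2N. \tag{3.3}$$

**Step 4: The volume of one stream.** Fix $j,k$, and put $T=k-j$. Fix a lift $\widetilde B$ of $B$ and a primitive $b$ of $\pi^*\lambda$. Lift each $(j,k)$-path so that it starts in $\widetilde B$, and let $S$ be the compact set of pairs of endpoints of these lifts. For all $p,q\in\widetilde{\mathcal M}$,

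$$h_T(\pi p,\pi q)\le\frac{\operatorname{dist}(p,q)^2}{2T}+\frac T2-b(q)+b(p), \tag{3.4}$$

with equality on $S$. The set $\Sigma_{jk}$ is cyclically monotone for $h_T$, and the terms involving $b$ cancel in cyclic sums. Hence $S$ is cyclically monotone for $\operatorname{dist}^2$. Moreover, $\operatorname{dist}\le2T\le6N$ on $S$.

The continuous surjection $S\to\Sigma_{jk}$ has a Borel section, which lifts $\Pi_{jk}$ to a measure on $S$. Either marginal of the lift gives a Borel set $E$ mass at most $\operatorname{vol}(\pi E)\le\operatorname{vol}(E)$. Thus Lemma 1 applies.

By equality in (3.4), every minimizing geodesic with endpoints in $S$, parametrized on $[j,k]$, projects to a $(j,k)$-path. If two such projections meet at a time $t\in(N,2N)$, they coincide by Step 3. Their lifts then coincide, because both start in $\widetilde B$. Consequently, $\pi$ maps $Z_{(t-j)/T}$ bijectively onto $W_{jk}(t)$, and these two sets have equal volume. The times $t\in(N,2N)$ correspond to an interval $I$ of length $N/T\ge1/3$. Lemma 1 gives

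$$\frac1N\int_N^{2N}\operatorname{vol}(W_{jk}(t))\,dt\ge\frac{3^{-d/2}}{\sqrt{\omega(6N)}}\,\Pi_{jk}(B\times B).$$

Summing over $j,k$ and using (3.2) and (3.3), we obtain

$$\omega(6N)\ge\frac1{3^dn_0^4}\Big(\frac{\operatorname{vol}(B)}{\operatorname{vol}(\mathcal M)}\Big)^2N^2$$

for all large $N$. Since $\omega$ is nondecreasing, the lemma follows. □

### 3.3. Forms of constant length

**Theorem 1.** *Suppose that $\liminf_{r\to\infty}\omega(r)/r^2=0$. Then:*

*(i) Each class $c\in H^1(\mathcal M;\mathbb R)$ contains exactly one optimal form $\lambda_c$, and this form has constant length $\|c\|$.*

*(ii) If $X_c$ is the vector field dual to $\lambda_c$, the geodesic with initial velocity $X_c(x)$ is an integral curve of $X_c$ for all time.*

*(iii) For every $x$, the map $c\mapsto X_c(x)$ is continuous and injective.*

*In particular, $b_1(\mathcal M)\le d$, and the Euler characteristic vanishes if $b_1(\mathcal M)>0$.*

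*Proof.* (i) Optimal forms exist by Proposition 2 and have constant length by Lemma 2. The mean of two optimal forms in $c$ is optimal, so it also has length $\|c\|$ everywhere. By strict convexity of Euclidean balls, the two forms agree. In particular, $\lambda_{sc}=s\lambda_c$, and it suffices to treat classes of norm 1 below.

(ii) By Peano's theorem and compactness, $X_c$ has an integral curve through $x$ defined on $\mathbb R$. Its lift has unit speed, and a primitive $b$ of $\pi^*\lambda_c$ increases along it at unit rate. Since $b$ is 1-Lipschitz, the lift is a minimizing geodesic. This proves (ii).

(iii) Suppose that $X_c(x)=X_{c'}(x)$. Then $\|c\|=\|c'\|$, and we may take both norms to be 1. By (ii), the two fields have a common integral curve $\gamma$. The form $\lambda=\frac12(\lambda_c+\lambda_{c'})$ has length at most 1 and has integral $T$ over $\gamma|_{[0,T]}$. Any form in its class has integral $T+O(1)$ over this curve, so the class has norm 1. Hence $\lambda$ is optimal and has length 1 everywhere. Strict convexity gives $\lambda_c=\lambda_{c'}$, and so $c=c'$.

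For continuity, let $c_i\to c$ be classes of norm 1 such that $X_{c_i}(x)$ converges to a vector $v$. Choose smooth representatives $\theta(c)$ depending linearly on $c$, and write $\lambda_{c_i}=\theta(c_i)+\mathrm du_i$ with $u_i(x)=0$. The functions $u_i$ are uniformly Lipschitz, so a subsequence converges uniformly to some $u$. The corresponding normalized primitives on $\widetilde{\mathcal M}$ converge locally uniformly to a 1-Lipschitz function $b$.

By (ii) and compactness, through every $p\in\widetilde{\mathcal M}$ there is a unit-speed geodesic $\gamma$ with $\gamma(0)=p$ and $b(\gamma(t))=b(p)+t$ for all $t$. At a lift of $x$, its initial velocity can be taken to be the lift of $v$. For small $s>0$ and all $q$,

$$b(p)+s-\operatorname{dist}(q,\gamma(s))\le b(q)\le b(p)-s+\operatorname{dist}(q,\gamma(-s)).$$

Both bounds are smooth near $q=p$, where they have value $b(p)$ and gradient $\dot\gamma(0)$. Thus $b$ is differentiable at $p$, with gradient $\dot\gamma(0)$. The initial vectors of all such geodesics form a closed subset of the unit tangent bundle, so this gradient is continuous. Therefore $u\in C^1(\mathcal M)$, and $\theta(c)+\mathrm du$ has length 1. By (i), this form equals $\lambda_c$. Hence $v=X_c(x)$, which proves continuity.

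Invariance of domain now gives $b_1\le d$. If $c\ne0$, the continuous field $X_c$ has no zeros, so the Euler characteristic vanishes. □

## 4. The growth gap

We need John's theorem [19] in the following form. If $V$ is a $d$-dimensional normed space, there are unit vectors $c_1,\dots,c_n\in V$ and numbers $a_i>0$ such that

$$\sum_ia_i=d,\qquad\|\varrho\|_*^2\le\sum_ia_i\,\varrho(c_i)^2\quad\text{for all }\varrho\in V^*. \tag{4.1}$$

The right-hand side is the quadratic form of the largest ellipsoid in the unit ball of $V^*$. The vectors $c_i$ necessarily span $V$. The use of (4.1) in the next proof is the argument of Burago and Ivanov [8], included here for completeness.

**Theorem 2.** *Suppose that some finite cover of $\mathcal M$ has $b_1\ge d$, as is the case when $\mathcal M$ is a torus. Then exactly one of the following holds.*

*(i) $\mathcal M$ is flat, and $\mathcal T$ is isometric.*

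*(ii) There is $\kappa>0$ such that, for all $r\ge1$,*

$$\omega(r)\ge\kappa r^2\qquad\text{and}\qquad\max_{\|\eta\|\le r}\|\mathcal T_\eta\|\ge(\kappa r^2)^{1/(d-1)}.$$

*Proof.* On a flat manifold, $\mathcal T$ is parallel transport and $\omega\equiv1$. If $\liminf\omega(r)/r^2>0$, then (ii) follows from $\omega\ge1$ and (1.4). It remains to prove flatness when this lower limit is zero.

Pass to the finite cover. By Theorem 1, $V=H^1(\mathcal M;\mathbb R)$ has dimension $d$. The continuous injection $c\mapsto X_c(x)$ has open image by invariance of domain. It preserves norms, so it is proper and has closed image. Therefore every unit tangent vector equals $X_c(x)$ for some $x$ and some $c$ of norm 1.

Let $\nu$ be the normalized Liouville measure on the unit tangent bundle, and let $\gamma_v$ be the geodesic with initial velocity $v$. Consider

$$\varrho_v(c)=\lim_{T\to\infty}\frac1T\int_0^T\lambda_c(\dot\gamma_v(t))\,dt.$$

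The limit is unaffected by replacing $\lambda_c$ with another form in $c$. Birkhoff's theorem, applied to a basis of $V$, thus shows that $\varrho_v$ exists and is linear for $\nu$-almost every $v$. If $v=X_c(x)$ with $\|c\|=1$, then $\varrho_v(c)=1$ by Theorem 1(ii). Hence $\|\varrho_v\|_*\ge1$.

The function $v\mapsto\varrho_v(c)$ is the orthogonal projection of $v\mapsto\lambda_c(v)$ onto the flow-invariant functions in $L^2(\nu)$. Since each $\lambda_{c_i}$ has length 1, (4.1) gives

$$1\le\sum_ia_i\int\varrho_v(c_i)^2\,d\nu\le\sum_ia_i\int\lambda_{c_i}(v)^2\,d\nu=\sum_i\frac{a_i}d=1.$$

Equality shows that each function $\lambda_{c_i}(v)$ is invariant under the geodesic flow almost everywhere, and hence everywhere by continuity.

A primitive of $\pi^*\lambda_{c_i}$ is therefore affine along every geodesic. Being $C^1$, it is affine in normal coordinates at every point, so it is smooth with zero Hessian. The forms $\lambda_{c_i}$ are thus parallel. Their classes span $V$, so $d$ of them are linearly independent, and independent parallel forms are independent at every point. A manifold with a parallel coframe is flat. □

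**Corollary 1.** *If $\mathcal M$ is aspherical and not flat, then $\omega(r)\ge\kappa r$ for some $\kappa>0$ and all $r\ge1$.*

*Proof.* Suppose that $\liminf\omega(r)/r=0$. A ball of radius $r$ in $\widetilde{\mathcal M}$ has volume at most a constant times $r^d\omega(r)$. The word growth function $\beta$ of $\pi_1(\mathcal M)$ therefore satisfies $\liminf\beta(n)/n^{d+1}=0$.

A polynomial bound for infinitely many $n$ implies that the group has a nilpotent subgroup $\Gamma$ of finite index [20, 21]. Let $r_i$ be the rank of the $i$th quotient of its lower central series. Since $\mathcal M$ is aspherical, $\Gamma$ is torsion-free of cohomological dimension $d$, so $\sum r_i=d$. By [22], $\beta(n)$ is comparable to $n^{\sum ir_i}$. Thus $\sum ir_i\le d$, which forces $r_1=d$. The cover associated with $\Gamma$ has $b_1=d$, and Theorem 2 shows that $\mathcal M$ is flat. □

We now return to the two assumptions of [1].

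**Corollary 2.** *Let $\mathcal M$ be a closed surface other than $S^2$ and $\mathbb RP^2$, with $R=\operatorname{Exp}$ and $\mathcal T=\mathrm DR$. The following are equivalent.*

*(i) Every smooth $f$ satisfies (1.2) for some $L$.*

*(ii) The coordinate functions of some smooth embedding of $\mathcal M$ in a Euclidean space satisfy (1.2).*

*(iii) $\mathcal M$ is flat, that is, (1.3) holds.*

*Proof.* Clearly (i) implies (ii). Assume (ii). By (1.4), each coordinate function $f_i$ satisfies

$$\|\mathcal T_\eta(\operatorname{grad}f_i(x))\|\le\max_{\mathcal M}\|\operatorname{grad}f_i\|+L\|\eta\|.$$

Every unit vector is a linear combination of these gradients with uniformly bounded coefficients. Hence $\|\mathcal T_\eta\|\le C(1+\|\eta\|)$. Either $\mathcal M$ or its orientable double cover has $b_1\ge2$, so Theorem 2 gives (iii). Under (iii), $\mathcal T$ is parallel transport, and (1.2) holds with $L=\max\|\operatorname{Hess}f\|$. □

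**Remark 1.** *(a) For example, on a standard torus of revolution in $\mathbb R^3$, at least one of the three coordinate functions violates (1.2), although it is analytic and the manifold is compact.*

*(b) The obstruction comes from long steps. For $\|\eta\|$ bounded, (1.2) holds for every smooth $f$ by compactness and (1.4).*

*(c) The choice of retraction matters. For any metric on $\mathbb R^d/\mathbb Z^d$, the retraction $R_x(\eta)=x+\eta$ has a uniformly bounded differential and satisfies (1.2) for every smooth $f$.*

## 5. Sharpness of the exponent

This section constructs nonflat tori on which the transport grows only slightly faster than quadratically, along all geodesics.

**Theorem 3.** *For all integers $d\ge2$ and $m\ge2$, there are a nonflat real-analytic metric on the $d$-torus and a constant $C$ such that, for all $\eta$,*

$$\max\{\|\mathcal T_\eta\|,\ |\det\mathcal T_\eta|\}\le C(1+\|\eta\|)^{2+\frac2{m-1}}.$$

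*Proof.* Taking a product with a flat torus adds an identity block to $\mathcal T_\eta$, so we may assume $d=2$. On $(\mathbb R/2\pi\mathbb Z)^2$, consider

$$ds^2+w(s)^2d\varphi^2,\qquad w(s)=1+\sin^{2m}(s/2).$$

Its curvature $K=-w''/w$ is not identically zero. Below, $C$ denotes constants depending only on $m$.

Along a unit-speed geodesic, $\ell=w^2\dot\varphi$ is constant. The geodesic equations show that $u=w\dot s$ satisfies

$$u^2=w^2-\ell^2,\qquad\dot u=w',\qquad\ddot u+Ku=0. \tag{5.1}$$

Let $a$ solve $\ddot a+Ka=0$ with $a(0)=0$ and $\dot a(0)=1$. For a step $\eta$ of length $T$ along this geodesic, the singular values of $\mathcal T_\eta$ are 1 and $|a(T)|/T$. Steps of length at most 1 are covered by compactness. It therefore suffices to prove that, for $T\ge1$,

$$|a(T)|\le CT\delta^{-2},\qquad\text{where }\delta=T^{-m/(m-1)}. \tag{5.2}$$

**Case 1:** $\ell^2\le1+\delta^2$. Fix a smooth function $\chi\ge\frac12$ with $\chi(y)=|y|$ for $|y|\ge1$, and put $q=\delta\chi(u/\delta)$. Then $\delta/2\le q\le C$. Where $|u|>\delta$, we have $\ddot q+Kq=0$. Where $|u|\le\delta$, (5.1) gives $w^2\le1+2\delta^2$, so $\sin^{2m}(s/2)\le\delta^2$. At such times,

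$$|\dot u|=|w'|\le C\delta^{2-1/m}=C\delta/T,\qquad|K|\le C\delta^{2-2/m}=C/T^2.$$

Since $\ddot q=\chi''(u/\delta)\dot u^2/\delta-\chi'(u/\delta)Ku$, it follows that $|q(\ddot q+Kq)|\le C\delta^2/T^2$ at all times.

Put $y=a/q$ and $z=T\delta^{-2}(q\dot a-\dot qa)$. Then

$$|\dot y|=\frac{\delta^2|z|}{Tq^2}\le\frac{4|z|}T,\qquad|\dot z|=T\delta^{-2}|q(\ddot q+Kq)|\,|y|\le\frac{C|y|}T.$$

Also, $y(0)=0$ and $|z(0)|\le CT\delta^{-2}$. Gronwall's inequality on $[0,T]$ gives (5.2).

**Case 2:** $1+\delta^2<\ell^2<4$. Let $P(y)=(y-1)(4-y)$, and define the smooth periodic function

$$\xi(s)=-\frac{\sin s}{2m}\,(w+1)(w+2)\sum_{i=0}^{m-1}\sin^{2i}(s/2).$$

It satisfies $-w'\xi=P(w^2)$. Along the geodesic, $\cos^2(s/2)\le4-w^2\le4-\ell^2$. Hence

$$|\xi|+|u|\le C\sqrt{4-\ell^2}. \tag{5.3}$$

Define $\tau$ by $\tau(0)=0$ and $\dot\tau=w^2+\ell^2-5-\xi'/w$, so that $|\tau|\le CT$ on $[0,T]$. For $\zeta=\xi(s)+\tau u$, (5.1) gives

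$$u\dot\zeta-\dot u\zeta=(w^2-\ell^2)(w^2+\ell^2-5)+P(w^2)=P(\ell^2)>0.$$

In particular, the zeros of $u$ are simple. Differentiating this identity yields $u(\ddot\zeta+K\zeta)=0$, so $\zeta$ solves the Jacobi equation. Therefore

$$a(t)=\frac{u(0)\zeta(t)-\zeta(0)u(t)}{P(\ell^2)}.$$

By (5.3),

$$|a(T)|\le\frac{CT(4-\ell^2)}{(\ell^2-1)(4-\ell^2)}\le CT\delta^{-2}.$$

The only remaining value is $\ell^2=4$, for which (5.2) follows from Case 2 by continuity. □

Letting $m\to\infty$ shows that the exponent in $\omega(r)\ge\kappa r^2$ cannot be increased in any dimension. For $d=2$, the same is true of the exponent in the operator norm bound of Theorem 2.

## 6. Conclusions

On a Riemannian torus, the differentiated exponential retraction is either exactly isometric or has a Jacobian that grows at least quadratically along minimal geodesics, and the exponent 2 is optimal in every dimension. An arbitrarily small amount of curvature therefore rules out even a bounded-distortion version of the isometry assumption. On closed surfaces other than the sphere and the projective plane, it also makes the Lipschitz-type assumption (1.2) fail for some smooth objective.

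Two questions are not settled here. We do not know whether the linear bound of Corollary 1 can be raised to a quadratic one on every closed aspherical manifold. We also do not know whether the operator norm exponent $2/(d-1)$ is optimal for $d\ge3$, or whether Corollary 2 extends to tori of those dimensions.

## References

1. S. Xing, H. Chen, C. Tang, A subspace minimization Riemannian conjugate gradient method with nonmonotone Wolfe line search and a restart strategy, *AIMS Math.*, **11** (2026), 24194–24224.
2. Y. Narushima, S. Nakayama, M. Takemura, H. Yabe, Memoryless quasi-Newton methods based on the spectral-scaling Broyden family for Riemannian optimization, *J. Optim. Theory Appl.*, **197** (2023), 639–664.
3. W. Ring, B. Wirth, Optimization methods on Riemannian manifolds and their application to shape space, *SIAM J. Optim.*, **22** (2012), 596–627.
4. H. Sato, T. Iwai, A new, globally convergent Riemannian conjugate gradient method, *Optimization*, **64** (2015), 1011–1031.
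5. W. Huang, K. A. Gallivan, P. A. Absil, A Broyden class of quasi-Newton methods for Riemannian optimization, *SIAM J. Optim.*, **25** (2015), 1660–1685.
6. C. Criscitiello, N. Boumal, An accelerated first-order method for non-convex optimization on manifolds, arXiv:2008.02252.
7. M. Lezcano-Casado, Geometric optimisation on manifolds with applications to deep learning, arXiv:2203.04794.
8. D. Burago, S. Ivanov, Riemannian tori without conjugate points are flat, *Geom. Funct. Anal.*, **4** (1994), 259–269.
9. D. Burago, S. Ivanov, On asymptotic volume of tori, *Geom. Funct. Anal.*, **5** (1995), 800–808.
10. P. Bernard, C. Labrousse, An entropic characterization of the flat metrics on the two torus, *Geom. Dedicata*, **180** (2016), 187–201.
11. L. Polterovich, M. Sodin, A growth gap for diffeomorphisms of the interval, *J. Anal. Math.*, **92** (2004), 191–209.
12. C. Villani, *Optimal transport: old and new*, Springer, 2009.
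13. D. Cordero-Erausquin, R. J. McCann, M. Schmuckenschläger, A Riemannian interpolation inequality à la Borell, Brascamp and Lieb, *Invent. Math.*, **146** (2001), 219–257.
14. J. N. Mather, Action minimizing invariant measures for positive definite Lagrangian systems, *Math. Z.*, **207** (1991), 169–207.
15. P. Bernard, B. Buffoni, Optimal mass transportation and Mather theory, *J. Eur. Math. Soc.*, **9** (2007), 85–121.
16. G. Contreras, R. Iturriaga, G. P. Paternain, M. Paternain, Lagrangian graphs, minimizing measures and Mañé's critical values, *Geom. Funct. Anal.*, **8** (1998), 788–809.
17. A. Fathi, A. Siconolfi, Existence of $C^1$ critical subsolutions of the Hamilton–Jacobi equation, *Invent. Math.*, **155** (2004), 363–388.
18. A. Fathi, *Weak KAM theorem in Lagrangian dynamics*, lecture notes, 10th preliminary version, 2008.
19. F. John, Extremum problems with inequalities as subsidiary conditions, in: *Studies and essays presented to R. Courant on his 60th birthday*, Interscience, 1948, 187–204.
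20. M. Gromov, Groups of polynomial growth and expanding maps, *Publ. Math. IHÉS*, **53** (1981), 53–78.
21. L. van den Dries, A. J. Wilkie, Gromov's theorem on groups of polynomial growth and elementary logic, *J. Algebra*, **89** (1984), 349–374.
22. H. Bass, The degree of polynomial growth of finitely generated nilpotent groups, *Proc. London Math. Soc.*, **25** (1972), 603–614.
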